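# The Price of Averaging: Optimal Communication Cost of Anonymous Federated Learning under the PL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose client gradients are within $\zeta$ of the global gradient and the objective satisfies the $\mu$-Polyak–Łojasiewicz (PL) condition. A single client can then reach error $O(\zeta^2/\mu)$ on its own. FedChain (Hou et al., 2022) uses this as a warm start, but its PL analysis limits FedAvg to one client per round, so no models are averaged. We determine the cost of lifting this restriction. Among span algorithms that treat clients symmetrically, the optimal number of rounds needed to go from error $\Delta\ge\zeta^2/\mu$ to error $\epsilon\le\zeta^2/\mu$ under full participation is
$$\Theta\Big(\kappa\log\log\frac{e\mu\Delta}{\zeta^2}+\kappa\log\frac{\zeta^2}{\mu\epsilon}\Big),$$
once the condition number $\kappa$ and the ratio $\Delta/\epsilon$ exceed absolute constants. FedAvg with a decreasing number of local steps attains this rate, improving the known first term from a logarithm to a double logarithm. The lower bound allows unlimited local steps, drift correction and nonlinear aggregation. We also determine the cost of the warm start for every participation pattern.

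## 1 Introduction

In federated learning, $N$ clients and a server minimize
$$F(x)=\frac1N\sum_{i=1}^N F_i(x)$$
using as few communication rounds as possible. Similarity between clients is commonly expressed by the bound
$$\|\nabla F_i(x)-\nabla F(x)\|\le\zeta\qquad\text{for all } i,x. \tag{1}$$

Hou et al. (2022) exploit (1) by running a local update method and then a global one. For $\beta$-smooth clients and a $\mu$-PL objective, their FedChain algorithm has error
$$\tilde O\big(\min\{\Delta,\zeta^2/\mu\}\,e^{-R/\kappa}\big) \tag{2}$$
after $O(R)$ rounds when all clients are available. Here $\kappa=\beta/\mu$ and $\Delta$ is the initial gap. With enough local steps, the local phase takes one round.

This guarantee has a condition that its strongly convex counterpart does not. The local phase must use *one client per round* (their Thm. E.1). The reason is that the average of two good models of a nonconvex objective can be a bad model. Their experiments, like FedAvg in practice (McMahan et al., 2017), average several clients. It is natural to ask whether a better analysis, a drift correction or a more robust aggregation rule would extend (2) to this case.

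We show that none of them can. Call an algorithm *anonymous* if it favors no client label and no coordinate. For anonymous span algorithms, the warm start costs $\Theta(\kappa\log\log(\mu\Delta/\zeta^2))$ rounds. This lies strictly between the single round of one client and the $\kappa\log(\mu\Delta/\zeta^2)$ rounds of gradient descent.

**Contributions.**

- We give a schedule of local steps with which FedAvg attains the doubly logarithmic rate (Thm. 4.1).
- We prove a lower bound that matches it up to absolute constants (Thm. 5.3). The hard instance satisfies (1) on the whole space. Each of its clients is PL, and all clients have the same minimizers.
- We find the cost of the warm start for every participation pattern and every sufficiently large bound on negative curvature (Cor. 5.5).
- We show that, under full participation, a faster span algorithm must depend on client labels or be discontinuous (Thm. 5.6).

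**Table 1.** Rounds needed to reach error $\epsilon\ll\zeta^2/\mu\ll\Delta$ under the PL condition when all clients are available, up to constants.

| Method/Analysis | Rounds |
|---|---|
| *Earlier work* | |
| Gradient descent (Karimi et al., 2016) | $\kappa\log\frac{\mu\Delta}{\zeta^2}+\kappa\log\frac{\zeta^2}{\mu\epsilon}$ |
| FedChain with a one-client local phase (not anonymous) | $1+\kappa\log\frac{\zeta^2}{\mu\epsilon}$ |
| Lower bound of Hou et al. (2022) | $\sqrt\kappa\,\log\frac{\zeta^2}{\kappa^{5/2}\mu\epsilon}$ |
| *This paper* | |
| Tapered FedAvg (Thm. 4.1) | $\kappa\log\log\frac{\mu\Delta}{\zeta^2}+\kappa\log\frac{\zeta^2}{\mu\epsilon}$ |
| Lower bound for anonymous span algorithms (Thm. 5.3) | $\kappa\log\log\frac{\mu\Delta}{\zeta^2}+\kappa\log\frac{\zeta^2}{\mu\epsilon}$ |

### 1.1 Related Work

FedAvg has been analyzed under the PL condition by Haddadpour and Mahdavi (2019) and Karimireddy et al. (2020). As tabulated by Hou et al. (2022), the latter bound is $\tilde O(\kappa\Delta e^{-R/\kappa}+\kappa^2\zeta^2/(\mu R^2))$. It reaches $\zeta^2/\mu$ no sooner than gradient descent does. Decreasing the number of local steps over time was proposed by Wang and Joshi (2019) for homogeneous stochastic problems.

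The PL lower bound of Hou et al. comes from a strongly convex quadratic, following Arjevani and Shamir (2015) and Woodworth et al. (2020). Averaging is harmless on that instance. Yue et al. (2023) proved that PL minimization needs $\Omega(\kappa\log(1/\epsilon))$ gradients. Bai et al. (2024) turned this into a bound on rounds, without assuming (1). These arguments also apply to the one-client method, so they cannot explain a cost at errors above $\zeta^2/\mu$.

Our construction borrows the gated chain of Carmon et al. (2020) and the geometrically decaying scales of Yue et al. (2023) and Peng et al. (2026). It also uses a smooth test for the end of the explored part of a chain, as in Arjevani et al. (2023). The sensitivity of first-order methods to gradient errors was studied for convex problems by Ahn et al. (2022). Our upper bound uses the stability recursion of Hardt et al. (2016). Symmetry arguments against anonymous algorithms go back to Angluin (1980), and topological obstructions to continuous anonymous aggregation to Chichilnisky (1980).

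## 2 Setting

An *instance* is a tuple of $\beta$-smooth functions $F_1,\dots,F_N$ on $\mathbb R^d$, for any $d$, that satisfies (1) with $\zeta>0$. We require that $F$ attains its minimum $F^*$, that $F(0)-F^*\le\Delta$, and that $F$ is $\mu$-PL:
$$2\mu(F(x)-F^*)\le\|\nabla F(x)\|^2\qquad\text{for all }x.$$
We write $\kappa=\beta/\mu\ge1$ and call $F(x)-F^*$ the *error* of $x$. The function $F$ is *$\nu$-weakly convex* if $F+\frac\nu2\|\cdot\|^2$ is convex. This always holds with $\nu=\beta$.

In round $r$, each client in a nonempty set $\mathcal S_r\subseteq[N]$ queries exact values and gradients of its own objective finitely many times. The clients then communicate. The algorithm does not choose the *participation pattern* $(\mathcal S_r)$. Full participation means that $\mathcal S_r=[N]$ for all $r$.

Two distinct clients are *twins* after round $R$ if they belong to exactly the same sets among $\mathcal S_1,\dots,\mathcal S_R$. Let $\tau$ be the first round after which some client has participated and has no twin. With one client per round, $\tau=1$. With full participation and $N\ge2$, $\tau=\infty$.

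Our rates are linear when error is measured on the scale
$$\Lambda(E)=\begin{cases}\log(\mu E/\zeta^2),&E\le\zeta^2/\mu,\\ \log\big(1+\log(\mu E/\zeta^2)\big),&E\ge\zeta^2/\mu.\end{cases}$$
Its derivative is $1/(E\,\ell(E))$, where $\ell(E)=1+\log^+(\mu E/\zeta^2)$ and $\log^+=\max\{\log,0\}$.

## 3 Tapered FedAvg

A toy example suggests how many local steps to take. It is not used in the proofs. Suppose that $F^*=0$ and that near a ridge
$$F(x,y)=\tfrac\mu2x^2-\tfrac\beta2y^2,\qquad F_{1,2}=F\mp\zeta y.$$
Both clients start at $y=0$ and use stepsize $1/\beta$. After $K$ steps, $x$ has shrunk by the factor $(1-1/\kappa)^K$, while $y=\pm(2^K-1)\zeta/\beta$. Since $F\ge0$, the ridge has finite width, and the clients leave it on opposite sides after logarithmically many steps. Their later progress need not survive averaging.

This suggests taking $K$ logarithmic in the current error.

> **Algorithm 1 (Tapered FedAvg).** Set $x^{(0)}=0$ and $U_0=\Delta$. For $r=1,\dots,R$:
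> 1. Set $K_r=\max\{1,\lfloor\log_8(2\mu U_{r-1}/\zeta^2)\rfloor\}$.
> 2. Each client $i\in\mathcal S_r$ takes $K_r$ gradient steps on $F_i$ from $x^{(r-1)}$ with stepsize $1/\beta$.
> 3. Let $x^{(r)}$ be the average of the resulting models, and set $U_r=U_{r-1}e^{-K_r/(2\kappa)}$.

Under full participation, a round with $K_r=1$ is a gradient step on $F$. The method therefore passes from local to global updates as FedChain does, but gradually.

## 4 Convergence of Tapered FedAvg

**Theorem 4.1.** Under full participation, Algorithm 1 satisfies $F(x^{(R)})-F^*\le U_R$, and
$$\Lambda(U_R)\le\Lambda(\Delta)-\frac{R}{9\kappa}.$$

Each client computes $\sum_rK_r=2\kappa\log(\Delta/U_R)$ gradients. This is within a factor of two of the standard bound for gradient descent.

The warm start does not need full participation. Its cost depends on negative curvature and not on smoothness.

**Theorem 4.2.** Let $F$ be $\nu$-weakly convex with $\mu\le\nu\le\beta$, and let $\Delta\ge28\zeta^2/\mu$. For every participation pattern, FedAvg with a suitable stepsize and schedule reaches error $28\zeta^2/\mu$ in $O\big(\frac\nu\mu\log\log\frac{\mu\Delta}{\zeta^2}\big)$ rounds.

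Both theorems are proved in App. A.

## 5 Lower bounds

Let $W_r$ be the span of the coordinate vectors that occur in the support of some gradient computed by any client in rounds $1,\dots,r$. Set $W_0=\{0\}$.

**Definition 5.1.** In a *span algorithm*, each query of client $i$ in round $r$ is a vector in $W_{r-1}$ plus a linear combination of the gradients that client $i$ has already computed in round $r$. The output $\hat x$ after $R$ rounds lies in $W_R$.

There is no limit on local steps, stepsizes, message sizes or distance travelled. Every client may see everything that the others computed in earlier rounds.

**Definition 5.2.** An algorithm is *anonymous* if its output, as a function of the objectives and of $\mathcal S_1,\dots,\mathcal S_R$, satisfies two conditions:

- (i) It is unchanged when the clients are relabeled.
- (ii) Permuting the coordinates in all objectives permutes the coordinates of the output in the same way.

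For a randomized algorithm, we require this for each value of the seed.

With exact gradients and model averaging, these definitions cover FedAvg, SCAFFOLD, FedLin, and FedProx with a gradient-based solver. They allow momentum, line search, Adam on the server, and aggregation by coordinate-wise medians or trimmed means. They also cover any chain of such methods, including FedChain's selection step.

**Theorem 5.3.** There is an absolute constant $C$ with the following property. Let $\kappa\ge C$, $N\ge2$, $R\ge0$ and $\Delta,\zeta>0$. There is an instance on which every anonymous span algorithm, under every participation pattern with $\tau>R$, satisfies
$$\Lambda\big(F(\hat x)-F^*\big)\ge\Lambda(\Delta/16)-\frac{CR}{\kappa}. \tag{3}$$
In this instance, every $F_i$ is $\mu$-PL, and all the $F_i$ have the same minimizers.

To compare with (2), fix $\beta,\mu,\Delta,R$ and let $\zeta\to0$. For small $\zeta$, inequality (3) reads
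$$F(\hat x)-F^*\ge\Big(\frac\Delta{16}\Big)^{1-\gamma}\Big(\frac{\zeta^2}{e\mu}\Big)^{\gamma},\qquad \gamma=1-e^{-CR/\kappa}<1.$$
So under full participation these algorithms admit no error bound proportional to $\zeta^2$. This remains true if we allow logarithmic factors and arbitrary factors depending on $\kappa$, $R$ and $N$.

**Corollary 5.4.** Let $\kappa\ge C$, $N\ge2$ and $\epsilon\le\Delta/256$. Under full participation, the least number of rounds in which an anonymous span algorithm guarantees error $\epsilon$ is
$$\Theta\big(\lceil\kappa(\Lambda(\Delta)-\Lambda(\epsilon))\rceil\big).$$

**Corollary 5.5.** Let $\nu\le\beta$, and let $\nu/\mu$ and $\mu\Delta/\zeta^2$ exceed a sufficiently large absolute constant. Fix any participation pattern. On instances with $\nu$-weakly convex $F$, the least number of rounds in which an anonymous span algorithm guarantees error $28\zeta^2/\mu$ is
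$$\Theta\Big(\min\Big\{\tau,\ \frac\nu\mu\log\log\frac{\mu\Delta}{\zeta^2}\Big\}\Big).$$

Suppose that $S\ge2$ clients are sampled uniformly and independently in each round. The probability that some client repeats within $R$ rounds is at most $R^2S^2/(2N)$. Hence $\tau>\sqrt N/S$ with probability at least $1/2$. In a large population, the full cost of averaging therefore appears already at $S=2$.

Condition (ii) excludes rules such as returning the lexicographically first model. Continuity can take its place. Call an algorithm *continuous* if its output is continuous with respect to locally uniform convergence of the objectives and their gradients.

**Theorem 5.6.** Under full participation and the hypotheses of Thm. 5.3, every deterministic continuous span algorithm that satisfies condition (i) obeys (3) on some instance.

The proofs are in App. B. The instance is a chain of vector-valued links, and each client sees only one line in each link. The angle between that line and a common axis roughly doubles from one link to the next. After logarithmically many links, the client reaches a private exit that leads to a global minimizer. At that point it learns nothing more about the chain. A symmetric output cannot use an exit, so it gains only logarithmically many links per round.

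The restriction to symmetric algorithms is necessary, as the one-client method shows. Our lower bounds are high-dimensional. They do not cover private randomness, unequal client weights, or coordinate-wise preconditioning within a round.

## References

- K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, G. Shamir. Reproducibility in optimization: Theoretical framework and limits. arXiv:2202.04598, 2022.
- D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- Y. Bai, Y. Liu, L. Luo. On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition. arXiv:2402.02569, 2024.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
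- G. Chichilnisky. Social choice and the topology of spaces of preferences. *Adv. Math.*, 1980.
- A. Dold. Simple proofs of some Borsuk–Ulam results. *Contemp. Math.* 19, 1983.
- F. Haddadpour, M. Mahdavi. On the convergence of local descent methods in federated learning. arXiv:1910.14425, 2019.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
- C. Hou, K. Thekumparampil, G. Fanti, S. Oh. FedChain: Chained algorithms for near-optimal communication cost in federated learning. *ICLR*, 2022. arXiv:2108.06869.
- H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- S. P. Karimireddy et al. Mime: Mimicking centralized stochastic algorithms in federated learning. arXiv:2008.03606, 2020.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
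- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- J. Wang, G. Joshi. Adaptive communication strategies to achieve the best error-runtime trade-off in local-update SGD. *MLSys*, 2019.
- B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. arXiv:2006.04735, 2020.
- P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023. arXiv:2212.13551.

# Appendices

## A Proofs for Tapered FedAvg

**Lemma A.1.** Let $F$ be $\nu$-weakly convex with $\nu>0$, and let $\eta\le1/\beta$. One round of FedAvg with $k$ steps of size $\eta$, started at error $E$, ends at error at most
$$(1-\eta\mu)^kE+\frac{\zeta^2}{2\nu}(1+\eta\nu)^{2k}.$$

*Proof.* As in Hou et al. (2022), smoothness and (1) give
$$F(x-\eta\nabla F_i(x))\le F(x)-\tfrac\eta2\|\nabla F(x)\|^2+\tfrac\eta2\zeta^2. \tag{4}$$
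By the PL inequality, each client's final model $x_i$ has error at most $(1-\eta\mu)^kE+\eta k\zeta^2/2$.

Let $z$ be the result of $k$ gradient steps on $F$ from the same starting point, and let $G=(1+\eta\nu)^k$. The map $x\mapsto x-\eta\nabla F(x)$ is $(1+\eta\nu)$-Lipschitz. Each client step differs from this map by at most $\eta\zeta$. Hence $\|x_i-z\|\le(G-1)\zeta/\nu$.

Weak convexity bounds the value at the average $\bar x$ by
$$F(\bar x)\le\operatorname{avg}_i\Big[F(x_i)+\tfrac\nu2\|x_i-\bar x\|^2\Big]\le\operatorname{avg}_iF(x_i)+\frac{(G-1)^2\zeta^2}{2\nu}.$$
Finally, $\eta\nu k+(G-1)^2\le(G-1)+(G-1)^2\le G^2$. ∎

### A.1 Proof of Theorem 4.1

Measure error in units of $\zeta^2/(2\mu)$. Suppose the error before round $r$ is at most $b=2\mu U_{r-1}/\zeta^2$, and write $K=K_r$.

If $b<8$, the round is a gradient step on $F$, so the new error is at most $(1-1/\kappa)b$.

If $b\ge8$, then $8^K\le b$. Lemma A.1 with $\nu=\beta$ bounds the new error by
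$$(1-\tfrac1\kappa)^Kb+\frac{4^K}\kappa\le b\Big[(1-\tfrac1\kappa)^K+\frac{2^{-K}}\kappa\Big]\le b\,(1-\tfrac1{2\kappa})^K.$$
The last step uses $a^K-c^K\ge(a-c)a^{K-1}$ with $a=1-\frac1{2\kappa}\ge\frac12$ and $c=1-\frac1\kappa$.

In both cases $F(x^{(r)})-F^*\le U_r$. Moreover, $b<8^{K+1}$ gives $\ell(U_{r-1})\le1+\log4+K\log8\le4.5K$. Therefore
$$\Lambda(U_{r-1})-\Lambda(U_r)\ge\frac{K/(2\kappa)}{\ell(U_{r-1})}\ge\frac1{9\kappa}.\qquad∎$$

### A.2 Proof of Theorem 4.2

Use the same units. Set $\kappa'=\nu/\mu$, $m=\lceil\beta/\nu\rceil$ and $\eta=1/(m\nu)$. While the current bound $b$ is at least $e^4$, take $mK$ local steps, where $K=\lfloor\frac14\log b\rfloor$. By Lemma A.1, the new error is at most
$$e^{-K/\kappa'}b+e^{2K}/\kappa'\le b\big(e^{-K/\kappa'}+e^{-2K}/\kappa'\big)\le b\,e^{-K/(2\kappa')}.$$
Here we used $e^{-K/(2\kappa')}-e^{-K/\kappa'}\ge e^{-K}/(2\kappa')$ and $e^{-K}\le1/2$.

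Since $K\ge\frac18\log b$, each round multiplies $\log b$ by at most $1-1/(16\kappa')$. After $O(\kappa'\log\log(\mu\Delta/\zeta^2))$ rounds, $b<e^4<56$. ∎

## B Lower Bound

Throughout, $O(\cdot)$ hides absolute constants, which do not depend on $N$. Derivatives are measured in operator norm. A bound on a second derivative means a local Lipschitz bound on the first derivative. "Nearby" means in a neighborhood of the point under consideration.

### B.1 One link

Fix a nonincreasing $C^\infty$ function $\omega$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
$$\psi(t)=1-\omega(t-2),\qquad q(t)=(-t-3)_+^2,\qquad \phi(t)=\tfrac12\big(1+\sin\tfrac{\pi t}{10}\big)\ \text{ for }|t|\le5.$$
Extend $\phi$ by $0$ to the left and by $1$ to the right. Then $\psi=0$ on $(-\infty,3]$, $\psi=1$ on $[4,\infty)$, and
$$(\phi')^2=\tfrac{\pi^2}{100}\,\phi(1-\phi). \tag{5}$$

A *link* is a vector $w=(x,y)\in\mathbb R\times\mathbb R^N$, and its *slope* is $s=y/x$. The unit vector of slope $\alpha$ is $u(\alpha)=(1,\alpha)/\sqrt{1+\|\alpha\|^2}$.

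Let $\theta\in(0,1)$ be a small absolute constant, and put $h(t)=1+\omega(\frac t{2\theta})(\sqrt{1+t^2}-1)$. Define
$$\rho_0(w)=x\,h(\|y\|/|x|),\qquad \rho(w)=(1-\omega(\|w\|))\rho_0(w),$$
$$p(w,\alpha)=\rho(w)+\omega(\|w\|)\langle w,u(\alpha)\rangle,$$
with $\rho_0(0,y)=0$. We have $\rho_0=\operatorname{sign}(x)\|w\|$ when $\|y\|\le2\theta|x|$, and $\rho_0=x$ when $\|y\|\ge4\theta|x|$. Also $|\rho|,|p|\le\|w\|$, and $p=\rho=\rho_0$ when $\|w\|\ge2$.

Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and let $\mathsf d(s)=\min_i\|s/\theta-e_i\|$. Define
$$A(s)=2\omega(\|s\|/\theta)\,s,\qquad \chi(s)=1-\omega(8\mathsf d(s)),\qquad \lambda(s)=\big(1-16(\mathsf d(s)-\tfrac14)_+^2\big)_+.$$
For $\|s\|\ge2\theta$, these equal $0$, $1$ and $0$ respectively. We give them the same values when $x=0$. The *exit function* is
$$\mathcal Y(w)=\big(\rho(w)\lambda(s)-3\big)_+^2.$$
Thus $A$ doubles small slopes. Near the slopes $\theta e_i$, the factor $\chi$ will close the chain and $\lambda$ will open an exit.

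Finally, let $\mathcal C=\{x>0,\ \|y\|\le2\theta x,\ \|w\|>2\}$. Write $D$ for the derivative in $w$ in the direction $w/\|w\|$ at points of $\mathcal C$, and in the direction $(1,0)$ at all other points.

**Lemma B.1.** If $\theta$ is small enough, the following hold for $\|\alpha\|\le4\theta$.

- (a) The functions $\rho$ and $p$ have first and second derivatives $O(1)$. So do $A(s)$ and $\chi(s)$ on $\{\|w\|\ge1\}$. The functions $q\circ\rho$ and $\mathcal Y$ are $O(1)$-smooth.
- (b) $D\rho\ge0$, $Dp\ge\frac12$ and $D\mathcal Y\ge0$. Where $\rho\ge3$, we have $DA(s)=0$ and $D\chi(s)=0$.
- (c) $\|\nabla\mathcal Y\|^2\ge\mathcal Y$.

*Proof.* On the open set $\{\mathcal Y>0\}$ we have $\rho>3$ and $\mathsf d<\frac12$. This set therefore lies in $\mathcal C$, and on it $\mathcal Y=g^2$ with $g=\|w\|\lambda(s)-3$.

(a) Let $k\in\{1,2\}$. By homogeneity, the $k$-th derivative of $\rho_0$ is $O(\|w\|^{1-k})$. The functions $A(s)$ and $\chi(s)$ are homogeneous of degree zero and vary only where $\|y\|\le2\theta|x|$. Their $k$-th derivatives are thus $O(\|w\|^{-k})$. The same holds for $\lambda(s)$ on $\{\mathcal Y>0\}$.

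These bounds do not depend on $N$. The functions are built from Euclidean norms and fixed scalar functions, and the balls $\|s/\theta-e_i\|\le\frac12$ are disjoint. The claims now follow from the product rule, the bounds $|\rho|\le\|w\|$ and $0<g\le\|w\|$, and Lemma C.1 for $\mathcal Y$.

(b) Along a ray in $\mathcal C$, we have $\rho=p=\|w\|$ and the slope is constant. All claims follow there.

Outside $\mathcal C$, we have $\nabla\mathcal Y=0$. With $t=\|y\|/|x|$, we get $\partial_x\rho_0=h(t)-th'(t)=1+O(\theta^2)$. Also $|\langle w,u(\alpha)\rangle-\rho_0|=O(\theta\|w\|)$. The constants in these two estimates do not depend on $\theta$. Since $\omega'\le0$ and $x\rho_0\ge0$,
$$\partial_x\rho=(1-\omega)\partial_x\rho_0-\omega'\frac{x\rho_0}{\|w\|}\ge0.$$
Since $\omega'$ is supported on $[1,2]$,
$$\partial_xp=(1-\omega)\partial_x\rho_0+\frac{\omega}{\sqrt{1+\|\alpha\|^2}}+\omega'\frac{x}{\|w\|}\big(\langle w,u(\alpha)\rangle-\rho_0\big)=1+O(\theta).$$
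If $\rho\ge3$ outside $\mathcal C$, then $\|s\|>2\theta$, so $A$ and $\chi$ are constant nearby.

(c) The two terms of $\nabla g=\lambda w/\|w\|+\|w\|\nabla[\lambda(s)]$ are orthogonal. If $\lambda\ge\frac12$, the first has norm at least $\frac12$. Otherwise $\mathsf d-\frac14>32^{-1/2}$. The $y$-gradient of $\lambda(s)$ then has norm $32(\mathsf d-\frac14)/(\theta x)\ge1/\|w\|$. In both cases $\|\nabla g\|\ge\frac12$, so $\|\nabla\mathcal Y\|^2=4g^2\|\nabla g\|^2\ge\mathcal Y$. ∎

### B.2 The instance

Let $n\ge1$ be an integer and let $\delta>0$. Both are chosen in B.6. Put $a_j=2^{-(j-1)/n}$, so that
$$\textstyle\sum_{k\ge j}a_k^2\le2na_j^2. \tag{6}$$

Divide the indices into $R+n$ consecutive *blocks* $\{j_m,\dots,j_{m+1}-1\}$, where
$$j_1=1,\qquad j_{m+1}=j_m+L_m,\qquad L_m=1+\lceil2\log_2^+(a_{j_m}/\delta)\rceil.$$
Let $T$ be the final index. We call an index *first* or *last* according to its position in its block. It may be both.

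The variable is $v=(v_1,\dots,v_T)\in(\mathbb R^{1+N})^T$. Its links are $w_j=v_j/a_j=(x_j,y_j)$, with slopes $s_j$. Write $\rho_j=\rho(w_j)$. Define the gates by $\Gamma_0=1$ and
$$\Gamma_j=\begin{cases}\psi(\rho_j)\chi(s_j),&j\text{ last},\\ \psi(\rho_j),&\text{otherwise.}\end{cases}$$

Let $I_m=\{k\le T: j_{m+1}\le k\le j_m+n\}$ and $\Theta_m=\omega(\|w_{I_m}\|)$, where $w_{I_m}=(w_k)_{k\in I_m}$. Set $e_0=0$. For $i=0,\dots,N$, define
$$\alpha_j^i=\begin{cases}2^{1-L_m}\theta\,\Theta_m\,e_i,&j=j_m,\\ A(s_{j-1}),&j\text{ not first.}\end{cases}$$

Now define
$$H_i=\sum_ja_j^2\big[1-\Gamma_{j-1}\phi(p(w_j,\alpha^i_j))+q(\rho_j)\big],$$
$$B=\sum_ja_j^2\big[1-\Gamma_{j-1}\phi(\rho_j)+q(\rho_j)\big],\qquad Y=\sum_{j\text{ last}}a_j^2\,\mathcal Y(w_j).$$
Let $P=1-Y/B$ on $\{Y<B\}$ and $P=0$ elsewhere. The unscaled objectives are
$$f_i=P^2H_i,\qquad \bar f=\frac1N\sum_{i=1}^Nf_i.$$
The function $f_0$ serves only as a reference.

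Put $c_0=1-\phi(2)>0$. The $j$-th brackets of $H_i$ and $B$ agree if $\|w_j\|\ge2$. If $\|w_j\|\le2$, both lie in $[c_0,1]$. Hence
$$c_0B\le H_i\le B/c_0. \tag{7}$$
So every $f_i$ is nonnegative and has zero set $\{Y\ge B\}$. This set is nonempty, because $B=0$ when every $w_j=(5,0)$. By (6), $f_i(0)\le2n$.

In the next two subsections, $H$ is any convex combination of $H_0,\dots,H_N$, and $f=P^2H$.

### B.3 Smoothness and heterogeneity

**Lemma B.2.** The function $f$ is $O(1)$-smooth, and $\|\nabla f_i-\nabla f_0\|=O(\delta)$ everywhere.

*Proof.* Each summand of $B$, $Y$ and $H_0$ involves at most two adjacent links. Each is $O(1)$-smooth in $v$ by Lemma B.1(a), since $\Gamma_{j-1}$ vanishes when $\|w_{j-1}\|\le3$. Summing over even and odd $j$ separately shows that $B$, $Y$ and $H_0$ are $O(1)$-smooth.

Write $H_i-H_0=\sum_mg_m$, where
$$g_m=a_{j_m}^2\Gamma_{j_m-1}\big[\phi(p(w_{j_m},0))-\phi(p(w_{j_m},\alpha^i_{j_m}))\big].$$
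This term involves only links in the window $[j_m-1,j_m+n]$, whose scales are within a factor of two of $a_{j_m}$. So it is $O(1)$-smooth. Both $\alpha^i_{j_m}$ and its derivative in $w$ are $O(2^{-L_m})$. It follows that
$$|g_m|=O(a_{j_m}\delta_m),\qquad\|\nabla g_m\|=O(\delta_m),$$
where $\delta_m=a_{j_m}2^{-L_m}\le\min\{a_{j_m},\delta^2/a_{j_m}\}$.

Call $m$ *active* at $v$ if $\|w_{j_m}\|\le2$, $\|w_{I_m}\|\le2$, and either $m=1$ or $\|w_{j_m-1}\|\ge3$. If $m$ is inactive, then $g_m$ vanishes nearby.

Suppose that $m$ and $m'\ge m+2$ are both active. The index $j_{m'}-1$ is at least $j_{m+1}$, and its link has norm at least $3$. It is therefore not in $I_m$, which forces $j_{m'}-1>j_m+n$.

List the active indices in order and split them alternately into two families. Within each family, the windows are disjoint, and $a_{j_m}$ at least halves from one index to the next. Disjointness shows that $H_i$ is $O(1)$-smooth. Halving gives $\sum_{m\text{ active}}\delta_m^2=O(\delta^2)$. We also have $B\ge c_0\sum_{m\text{ active}}a_{j_m}^2$. By disjointness and Cauchy–Schwarz,
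$$\|\nabla H_i-\nabla H_0\|=O(\delta),\qquad|H_i-H_0|=O(\delta\sqrt B). \tag{8}$$

A nonnegative $M$-smooth function $g$ satisfies $\|\nabla g\|^2\le2Mg$. So on $\{Y<B\}$, the gradients of $H$, $B$ and $Y$ are $O(\sqrt B)$. On that set,
$$\nabla P=O(B^{-1/2}),\qquad\nabla^2P=O(B^{-1}),\qquad\nabla^2f=O(1).$$
Moreover, $f=O(B-Y)$ and $\nabla f=O(P\sqrt B)=O(\sqrt{B-Y})$ there. Lemma C.1 shows that $f$ is $O(1)$-smooth.

On $\{Y<B\}$, the product rule and (8) give $\nabla[P^2(H_i-H_0)]=O(\delta)$. Elsewhere, both $\nabla f_i$ and $\nabla f_0$ vanish. ∎

### B.4 The PL inequality

**Lemma B.3.** Everywhere, $f\le O(n)\,\|\nabla f\|^2$.

*Proof.* We may assume that $Y<B$. Let $D_j$ be the derivative in $v_j$ along the unit direction that B.1 assigns to $w_j$.

Let $j^*$ be the least $j$ with $\rho_j<4$ or $\Gamma_j<1$. If there is none, let $j^*=T+1$. Put
$$J=\{j\le T:\ j\le j^*\text{ or }\|w_j\|>2\}.$$

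For $j\in J$, no $\Theta_m$ contributes to the gradient in $v_j$. To see this, let $j\in I_m$. If $\|w_j\|>2$, then $\Theta_m=0$ nearby. If $j\le j^*$, then $j_m<j^*$, so $\|w_{j_m}\|\ge4$ and $p(w_{j_m},\cdot)$ is constant.

By Lemma B.1(b), $D_j\Gamma_j\ge0$, and the dependence of $\alpha^i_{j+1}$ on $s_j$ contributes nothing to $D_jH$. So for $j\in J$,
$$D_jB\le0,\qquad D_jY\ge0,\qquad -D_jH_i\ge\tfrac{a_j}2\big[\Gamma_{j-1}\phi'(p(w_j,\alpha_j^i))+|q'(\rho_j)|\big]. \tag{9}$$

**Case 1: $Y\le B/2$.** For $j\in J$, put $z_j=D_jY-D_jH\ge0$. We bound the summands of $H$ in three steps.

- For $j<j^*$, the summand is $a_j^2(1-\phi(\rho_j))$ with $\rho_j\ge4$. By (5) and (9), it is $O(z_j^2)$.
- For $j=j^*\le T$, we have $\Gamma_{j-1}=1$, and we claim that $a_j=O(z_j)$. If $\rho_j\le-4$, then $|q'(\rho_j)|\ge2$. If $|\rho_j|<4$, then $|p|\le4$, so $\phi'(p)\ge\phi'(4)>0$. If $\rho_j\ge4$, then $j$ is last and $\chi(s_j)<1$. This gives $\mathsf d(s_j)<\frac14$, so $D_jY=2a_j(\rho_j-3)\ge2a_j$.
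- For $j\ge j^*$, the summand is at most $a_j^2+a_j^2q(\rho_j)$. The first parts sum to at most $2na_{j^*}^2$ by (6). If $q(\rho_j)>0$, then $j\in J$, and $a_j^2q(\rho_j)\le z_j^2$ by (9).

Thus $H\le O(n)\sum_{j\in J}z_j^2$.

By (9), $-D_jP\ge D_jY/B$. Using $P\ge\frac12$ and (7), we obtain
$$-D_jf\ge\tfrac14(-D_jH)+c_0D_jY\ge\min\{\tfrac14,c_0\}\,z_j.$$
The directions of the $D_j$ are orthonormal and $f\le H$, so the claim follows.

**Case 2: $B/2<Y<B$.** We first show that
$$\langle\nabla H,\nabla Y\rangle\le0\qquad\text{and}\qquad\langle\nabla B,\nabla Y\rangle\le0.$$
Only last links with $\mathcal Y(w_j)>0$ contribute. They satisfy $j\in J$ and $w_j\in\mathcal C$.

If $\mathsf d(s_j)\le\frac14$, then $\nabla_jY$ is a positive multiple of $w_j$, and (9) applies. If $\mathsf d(s_j)>\frac14$, then $\chi(s_j)=1$ nearby. In that case $H$ and $B$ depend on $w_j$ only through $\rho_j=\|w_j\|$, and they are nonincreasing in it. Their gradients in $v_j$ are nonpositive multiples of $w_j$, while $\langle\nabla_jY,w_j\rangle\ge0$. This proves both inequalities.

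Consequently,
$$-\langle\nabla f,\nabla Y\rangle\ge2P\frac HB\|\nabla Y\|^2\ge2c_0P\|\nabla Y\|^2.$$
Lemma B.1(c) gives $\|\nabla Y\|^2\ge Y>B/2$. Hence $\|\nabla f\|^2\ge2c_0^2P^2B\ge2c_0^3f$. ∎

### B.5 Error after $R$ rounds

For $j$ in block $m$, let $\sigma_j=2^{\,j+1-j_{m+1}}\theta$. These numbers double along the block, from $2^{1-L_m}\theta$ to $\theta$. For $i\in[N]$, define the subspace
$$V_m^i=\big\{v:\ v_j\in\mathbb R\,u(\sigma_je_i)\text{ for }j\text{ in block }m,\quad v_j=0\text{ for }j\ge j_{m+1}\big\}.$$
Links in earlier blocks are unrestricted.

**Lemma B.4.** If $v\in V_m^i$, then $\nabla f_i(v)\in V_m^i$.

*Proof.* The gradient $\nabla f_i$ is a linear combination of $\nabla H_i$, $\nabla B$ and $\nabla Y$. It therefore suffices to check each summand of these three functions.

*Earlier blocks.* These summands depend on a link $w_k$ with $k\ge j_m$ only through some $\Theta_{m'}$. The gradient of $\Theta_{m'}$ in $w_k$ is a multiple of $w_k$, as required.

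*Later blocks.* The last link of block $m$ is either zero or has slope $\theta e_i$. In both cases its gate vanishes nearby. The gates of all later links also vanish nearby, because those links are zero. Hence every summand with $j\ge j_{m+1}$ is constant nearby.

*Block $m$.* Write $u_j=u(\sigma_je_i)$. Since $\sigma_j<2\theta$, the function $\rho$ is locally a function of the norm near $w_j\in\mathbb Ru_j$. So $\nabla\rho(w_j)\in\mathbb Ru_j$. This handles $q(\rho_j)$, $\phi(\rho_j)$ and the gates within the block. It also handles the exit term, which equals $(\rho_j-3)_+^2$ nearby. The gate $\Gamma_{j_m-1}$ involves only an unrestricted link.

It remains to consider $p(w_j,\alpha_j^i)$. Its derivative is multiplied by $\Gamma_{j-1}$, so assume $\Gamma_{j-1}>0$. Then $\alpha_j^i=\sigma_je_i$. For a first link, this holds because $\Theta_m=1$. For any other link, $w_{j-1}$ is nonzero and has slope $\sigma_{j-1}e_i$, which $A$ doubles.

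Write $w_j=tu_j$. The gradient of $p$ in $w_j$ is a multiple of $u_j$. The derivative of $p$ in $\alpha$ is
$$\omega(|t|)\,t\,\langle u(\alpha),\partial_\alpha u(\alpha)\rangle=0,$$
because $\|u(\alpha)\|\equiv1$. ∎

**Lemma B.5.** Run an anonymous span algorithm on $f_1,\dots,f_N$ with $\tau>R$. Its output $\hat v$ satisfies $\bar f(\hat v)\ge na_{j_{R+1}}^2/8$.

*Proof.* **Support.** Suppose $W_{r-1}$ is supported on the first $r-1$ blocks. Then $W_{r-1}\subseteq V_r^i$ for every $i$. By Lemma B.4, all queries and gradients of client $i$ in round $r$ lie in $V_r^i$. By induction, $\hat v_j=0$ for $j\ge j_{R+1}$.

**Clients that participated.** Such a client $i$ has a twin $i'$. Let $Q$ swap coordinates $i$ and $i'$ in every $y_j$. Composition with $Q$ exchanges $f_i$ and $f_{i'}$ and fixes the other objectives. By condition (ii), the output on the transformed instance is $Q\hat v$. By condition (i), it is $\hat v$, because exchanging twins preserves $\mathcal S_1,\dots,\mathcal S_R$. So coordinates $i$ and $i'$ agree in each slope $s$ of the output. This gives
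$$\|s/\theta-e_i\|^2\ge\min_t\,[(t-1)^2+t^2]=\tfrac12.$$

**Clients that did not participate.** Let $i$ be such a client, and consider a point at which coordinate $i$ of every $y_j$ is zero. Near this point, each $f_k$ with $k\ne i$ is unchanged by negating all these coordinates together. Indeed, the only ingredient that lacks this symmetry is the ball $\|s/\theta-e_i\|\le\frac12$, and it does not affect $f_k$ nearby. So these coordinates vanish in $\nabla f_k$. By induction they vanish in all queries and in $\hat v$. This gives $\|s/\theta-e_i\|\ge1$.

**Conclusion.** We have shown that $\lambda=0$ on every link of $\hat v$. Hence $Y(\hat v)=0$, and $f_i(\hat v)=H_i(\hat v)$. The $n$ links starting at $j_{R+1}$ are zero. Each contributes at least $a_j^2(1-\phi(0))\ge a_{j_{R+1}}^2/8$ to every $H_i$. ∎

### B.6 Proofs of the theorems

**Proof of Theorem 5.3.** By Lemmas B.2 and B.3, there is an absolute constant $C_1\ge1$ with the following properties. Each $f\in\{f_1,\dots,f_N,\bar f\}$ is $C_1$-smooth and satisfies $f\le C_1n\|\nabla f\|^2$. Also $\|\nabla f_i-\nabla\bar f\|\le C_1\delta$. Choose
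$$n=\Big\lfloor\frac\kappa{2C_1^2}\Big\rfloor,\qquad\delta^2=\frac{\zeta^2}{2C_1^3\mu\Delta},\qquad F_i(v)=\frac\Delta{2n}\,f_i\Big(\sqrt{\frac{2n\beta}{C_1\Delta}}\;v\Big).$$
For $\kappa\ge2C_1^2$, we have $n\ge\kappa/(4C_1^2)$ and $n\ge1$.

Each $F_i$ is $\beta$-smooth, $F^*=0$ and $F(0)\le\Delta$. Furthermore,
$$\|\nabla F\|^2\ge\frac{\beta}{C_1^2n}F\ge2\mu F,\qquad\|\nabla F_i-\nabla F\|^2\le\frac{\Delta\beta C_1\delta^2}{2n}\le\zeta^2.$$
The same PL inequality holds for each $F_i$.

Let $E_m=\Delta a_{j_m}^2/16$. Rescaling does not affect the proof of Lemma B.5, so the error of the output is at least $E_{R+1}$.

Since $(a_{j_m}/\delta)^2=32C_1^3\mu E_m/\zeta^2$, we have $L_m=O(\ell(E_m))$. Hence, for an absolute constant $C_2$,
$$\log\frac{E_m}{E_{m+1}}=\frac{L_m\log4}n\le\frac{C_2\,\ell(E_m)}\kappa.$$
If $\kappa\ge2C_2$, this implies $\ell(E_{m+1})\ge\ell(E_m)/2$. Therefore
$$\Lambda(E_m)-\Lambda(E_{m+1})\le\frac{\log(E_m/E_{m+1})}{\ell(E_{m+1})}\le\frac{2C_2}\kappa.$$
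Summing over $m\le R$ and using $E_1=\Delta/16$ proves (3). ∎

**Proof of Corollary 5.4.** Theorem 4.1 gives the upper bound. For the lower bound, $\Lambda$ is concave as a function of $\log E$. Since $\epsilon\le\Delta/256$, this gives
$$\Lambda(\Delta/16)-\Lambda(\epsilon)\ge\tfrac12\big(\Lambda(\Delta)-\Lambda(\epsilon)\big)>0.$$
Apply (3) and use that $R$ is an integer. ∎

**Proof of Corollary 5.5.** At least one round is needed, since the output after zero rounds is $0$. For $1\le R<\tau$, apply Thm. 5.3 with smoothness $\nu$. The resulting instance is $\beta$-smooth and $\nu$-weakly convex. For large $\mu\Delta/\zeta^2$,
$$\Lambda(\Delta/16)-\Lambda(28\zeta^2/\mu)\ge\tfrac12\log\log(\mu\Delta/\zeta^2),$$
which gives the lower bound.

Theorem 4.2 attains the second term of the minimum. To attain the first, let each participating client run gradient descent from $0$. By (4), sufficiently many steps give error at most $\zeta^2/\mu$. After round $\tau$, consider the clients that have participated and have no twin. Return the model of the one whose participation history is lexicographically first. This is an anonymous span algorithm. ∎

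**Proof of Theorem 5.6.** We use two standard facts.

- For a nontrivial finite group $G$, there is no continuous equivariant map from a $k$-connected $G$-space to a free $G$-complex of dimension at most $k$ (Dold, 1983).
- The Stiefel manifold of $M\times N$ real matrices with orthonormal columns is $(M-N-1)$-connected.

Take $M=N(T+1)$. For such a matrix $U$, let $\iota_U$ be the isometric embedding that maps each link $(x_j,y_j)$ to $(x_j,Uy_j)$. The functions $F_i\circ\iota_U^\top$ form an instance with the same parameters. Let $\hat x(U)$ be the algorithm's output on it. Let $y_j(U)$ be the $y$-components of $\iota_U^\top\hat x(U)$. These are continuous in $U$.

Choose a prime $k$ dividing $N$, and an $N\times N$ permutation matrix $\Pi$ whose cycles all have length $k$. Replacing $U$ by $U\Pi$ only relabels the clients. By condition (i), $\hat x(U\Pi)=\hat x(U)$, and so $y_j(U\Pi)=\Pi^\top y_j(U)$. The map
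$$U\mapsto\big((I-\Pi)\,y_j(U)\big)_{j\le T}$$
is therefore $\mathbb Z_k$-equivariant.

Its values lie in the product of $T$ copies of $\operatorname{range}(I-\Pi)$, which contains no nonzero fixed vector. Since $k$ is prime, the action on the unit sphere of this space is free. The sphere has dimension at most $NT-1$, and the Stiefel manifold is $(NT-1)$-connected. By Dold's theorem, the map vanishes at some $U$.

For this $U$, every $y_j(U)$ is constant on the cycles of $\Pi$. As in Lemma B.5, it follows that $\lambda=0$ on every link. The support argument of that lemma also applies after projecting by $\iota_U^\top$, because distinct links still occupy disjoint sets of coordinates. So the error is at least $E_{R+1}$, and (3) follows. ∎

## C Technical Lemma

**Lemma C.1.** Let $g:\mathbb R^d\to\mathbb R$ be continuous and vanish outside an open set $\mathcal U$. Suppose that $\nabla g$ exists on $\mathcal U$, is locally $M$-Lipschitz there, and tends to zero at every boundary point of $\mathcal U$. Then $g$ is $M$-smooth.

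*Proof.* Extend $\nabla g$ by zero to a continuous field $G$. This field is $M$-Lipschitz on every segment whose interior lies in $\mathcal U$. On any other segment, compare the two endpoints with the first and last points outside $\mathcal U$, where $G=0$. This shows that $G$ is $M$-Lipschitz everywhere.

Let $v\notin\mathcal U$ and $v'\in\mathcal U$. Integrating from the last point of $[v,v']$ outside $\mathcal U$ gives $|g(v')|\le\frac M2\|v'-v\|^2$. So $g$ is differentiable at $v$ with gradient zero, and $G=\nabla g$ everywhere. ∎
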